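# How Quickly Does Gradient Descent with Logistic Loss Interpolate Using Deep Networks with Smooth Activations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterji, Long and Bartlett proved that gradient descent reduces the logistic loss of a network with $L$ hidden layers at rate $O(1/t)$, provided that the initial loss on the $n$ examples is below $n^{-1-24L}$ and the activation is close enough to the ReLU. We weaken the hypotheses and strengthen the conclusion. An initial loss below $\log(2)/n$ suffices for every smooth network with a linear output layer and polynomially growing derivatives, and this threshold is optimal. If the top $k$ layers are close enough to homogeneous, a constant step-size gives the rate $1/(t\log^{2-2/k}t)$, which is tight for each $k$. If all the layers are, a normalized step-size gives the doubly exponential rate $\exp(-e^{\Omega(t)})$, and any target loss can be reached in a number of steps that does not depend on the target.

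## 1 Introduction

A network of fixed size can make the logistic loss vanish only by sending its weights to infinity. An analysis of interpolation must therefore follow gradient descent arbitrarily far from its starting point, into regions where the network is increasingly sensitive to its parameters.

Chatterji, Long and Bartlett [CLB21] gave such an analysis for networks of width $p$ with $L$ hidden layers, whose activation is a ReLU smoothed at scale $h$. Write $V^{(t)}$ and $J_t$ for the weights and the loss at step $t$. Their main theorem gives $J_t=O(1/t)$ for a small constant step-size when $n\ge3$,

$$J_1<\frac1{n^{1+24L}},\qquad\text{and}\qquad h<\min\left\{\frac{L^{L/2-3}\log(1/J_1)}{24\sqrt p\,\|V^{(1)}\|^L},\,1\right\}.\tag{1}$$

This paper asks which of these hypotheses are needed, and how much faster gradient descent can be with other step-sizes.

Our first result shows that convergence needs only $J_1<\log(2)/n$. There is no condition on $h$, the activation need not resemble the ReLU, and the step-size bound has no factor of $p$. The result covers smooth residual networks and transformers, which [CLB21] proposed as a next step. Near-homogeneity affects the rate. If the margin exceeds the error in homogeneity of the top $k$ layers, a constant step-size gives $J_t=O(1/(t\log^{2-2/k}t))$, and growing step-sizes give $J_t\le\exp(-ct^{k/(2L+2-k)})$. We prove that the threshold and all of the constant-step rates are optimal.

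Our other two theorems concern the case $k=L+1$. With step-sizes proportional to $1/(J_t\|V^{(t)}\|^{L-1})$, the loss falls doubly exponentially, so $O(\log\log(1/\varepsilon))$ steps give loss $\varepsilon$. If $\varepsilon$ is known in advance, a number of steps independent of $\varepsilon$ is enough.

Three ideas drive the proofs. First, the top layers alone give a lower bound on the gradient. This bounds the length of the path of *all* the parameters by $O(\log(1/J_t))$, so the loss falls faster than the curvature of the network can grow. Second, we factor a gradient step into a tangential move followed by a rescaling of each top layer. The rescaling can be analyzed without Taylor expansion, however large it is. Third, for steps too long for any descent lemma, we compare the network with its piecewise linear limit. The margin of this limit has finitely many critical values on the sphere, and any other positive value is a barrier for the iterates.

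The closest later work is by Cai et al. [C+24, C+25]. For the exponential loss, [C+25] proves the constant-step rate $\Theta(1/(t\log^{2-2/k}t))$ for networks that are nearly $k$-homogeneous in all their parameters. It requires a strong separability condition, which for the networks of [CLB21] asks for a loss exponentially small in a degree-$L$ polynomial of the weight norm. Softmax attention and normalization layers are left open there. Our constant-step rate for $k=L+1$ is the logistic counterpart of theirs, and we borrow their idea of subtracting an offset from the margin.

Monotonicity of a smoothed normalized margin is due to Lyu and Li [LL20]. They also allow loss-dependent step-sizes for smooth homogeneous networks, with rates that are at most singly exponential. Kunin et al. [KYMG23] showed that homogeneity in a subset of the parameters, such as the last layer, makes the exponential loss vanish under gradient *flow*. The flow requires no control of curvature, which is the difficulty for gradient descent.

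Taheri and Thrampoulidis [TT23] proved a geometric rate for normalized gradient descent on two-layer networks with a fixed output layer, leaky activations and linearly separable data. Step counts independent of the target loss are known for linear models [ZWLB25, CL26, MB26]. We know of no earlier bound of that kind for deep networks, nor of a doubly exponential rate.

Section 2 gives the setting and Section 3 states the results. Section 4 proves the first theorem, and Section 5 lists open questions. Appendix A covers further related work, and the other appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a tuple of matrices, $A\cdot B$ for the associated inner product, and $\|\cdot\|_{op}$ for the operator norm. Let $[n]=\{1,\dots,n\}$. Positive constants $c,C,c_1,\dots$ may depend on the network, the data and the initial weights, but never on $t$. Asymptotic notation in $t$ may also hide dependence on a constant step-size.

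### 2.2 The Setting

**Definition 2.1.** An activation $\phi$ is *$h$-smooth* if it is differentiable, $\phi(0)=0$, $|\phi'|\le1$, and $\phi'$ is $(1/h)$-Lipschitz. Following [CLB21], it is *$h$-smoothly approximately ReLU* if also $|z\phi'(z)-\phi(z)|\le h/2$ for all $z$.

Two members of the second class are the scaled Swish $z/(1.1(1+e^{-2z/h}))$ and the Huberized ReLU. The latter equals $0$ for $z<0$, $z^2/(2h)$ on $[0,h]$, and $z-h/2$ for $z>h$.

A *plain network* has $L\ge1$ hidden layers of width at most $p$ and an $h$-smooth activation. It computes

$$f_V(x)=V_{L+1}\phi(V_L\cdots\phi(V_1x)).$$

More generally, a *network with a $k$-layer head* has parameters $V=(\theta,W_1,\dots,W_k)$, all trained, and computes

$$f_V(x)=W_1\phi\big(W_2\cdots\phi(W_k\Phi(\theta;x))\big).$$

The head is numbered from the output down, and the feature map $\Phi$ is continuously differentiable in $\theta$. For $k=1$ the formula means $f_V=W_1\Phi$. For $k\ge2$ we require that $\phi$ is $h$-smoothly approximately ReLU and that the $W_j$ have at most $p$ rows.

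Every plain network has a one-layer head. If its activation is approximately ReLU, it has a $k$-layer head for every $k\le L+1$, with $W_j=V_{L+2-j}$. When $k=L+1$, there is no $\theta$ and $\Phi=x$.

The training examples $(x_s,y_s)$, $s\in[n]$, satisfy $\|x_s\|\le1$ and $y_s\in\{-1,1\}$. Put

$$\psi(z)=\log(1+e^{-z}),\qquad q_s(V)=y_sf_V(x_s),\qquad J(V)=\frac1n\sum_s\psi(q_s(V)).$$

Gradient descent is $V^{(t+1)}=V^{(t)}-\alpha_t\nabla J_t$. A subscript $t$ on a function of $V$ denotes its value at $V^{(t)}$.

**Definition 2.2.** A nondecreasing function $M:[0,\infty)\to[1,\infty)$ is an *envelope* if for each $r$ there are $G,H$ with $2(G^2+H)\le M(r)$ and the following property. Along every unit-speed segment in the closed ball of radius $r+1$ about $V^{(1)}$, the derivative of each $q_s$ is $H$-Lipschitz and at most $G$ in absolute value. The envelope has *degree $d$* if $M(r)\le C(1+r)^d$. By increasing $d$, we always assume $d\ge\max\{k,2k-2\}$.

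For a plain network, let $b=\max_\ell\|V^{(1)}_\ell\|_{op}$. Appendix C.1 shows that

$$M(r)=2(L+1)(2+L/h)(b+1+r)^{2L}\tag{2}$$

is an envelope, so we may take $d=2L$.

Other smooth architectures also have envelopes of finite degree. Consider maps whose value, Jacobian, and Jacobian's Lipschitz constant on a ball about the origin are bounded by a polynomial in its radius. This class is closed under sums, products and composition. It contains polynomials, $h$-smooth activations, GELU, softmax, and $z\mapsto z/\sqrt{\epsilon+\|z\|^2}$ for $\epsilon>0$. It therefore contains the residual networks and transformers built from these operations, with or without biases.

Finally, define the *smoothed margin*

$$m(V)=\psi^{-1}(nJ(V)).$$

It satisfies $m\le\min_sq_s$, and it is positive exactly when $J<\log(2)/n$. With $\kappa=h\sqrt p/2$, put

$$\rho_j=\|W_j\|,\qquad \Pi_i=\rho_1\cdots\rho_i,\qquad P=\kappa\sum_{i=1}^{k-1}\Pi_i,\qquad \mu=m-P,\qquad \gamma=\frac{\mu}{\Pi_k}.$$

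The offset $P$ measures the error in homogeneity of the head, and $P=0$ when $k=1$. Subscripts on $\rho$ and $\Pi$ always refer to layers. If $m>0$, then every $\rho_j$ is positive.

## 3 Main Results

### 3.1 A General Result

**Assumption 3.1.** The network has a $k$-layer head, and $m_1>P_1$.

For $k=1$, this says only that the output layer is linear and $J_1<\log(2)/n$. Given an envelope $M$, define

$$\rho_*=\min_j\|W_j^{(1)}\|,\qquad \Lambda=\frac{\sqrt k\,\mu_1}{\Pi_k(V^{(1)})^{1/k}},\qquad R=\frac{km_1}{\Lambda},$$

$$\mathcal M(u)=M\Big(3R\big((u/m_1)^{1/k}-1\big)\Big)+\frac{4u+k}{\rho_*^2}\qquad(u\ge m_1).$$

Call the step-size $\alpha_t$ *admissible* if $0<\alpha_t\le1/(J_t\mathcal M(m_t))$. The proof shows that $m_t\ge m_1$, so this is well defined.

**Theorem 3.2.** Under Assumption 3.1, gradient descent with admissible step-sizes has the following properties. In (b) and (c), suppose that the envelope has degree $d$.

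(a) For all $t\ge1$,

$$\|V^{(t)}-V^{(1)}\|\le3R\left(\Big(\frac{m_t}{m_1}\Big)^{1/k}-1\right),\qquad \frac1{J_{t+1}}\ge\frac1{J_t}+\frac{\alpha_t\Lambda^2}4\Big(\frac{m_t}{m_1}\Big)^{2-2/k}.$$

(b) The number $\alpha_{\max}=\inf_{u\ge m_1}n/(\psi(u)\mathcal M(u))$ is positive. Every constant step-size $0<\alpha\le\alpha_{\max}$ is admissible, and with $Q=\alpha J_1\Lambda^2/4$ it gives

$$J_t\le\frac{J_1}{1+Q\sum_{i=0}^{t-2}\big(1+\log(1+Qi)/m_1\big)^{2-2/k}}=O\left(\frac1{t\log^{2-2/k}t}\right).$$

(c) The largest admissible step-sizes give $J_t\le\exp\big(-c\,t^{k/(d+2-k)}\big)$.

The case $k=1$ can be compared directly with [CLB21, Theorem 3.1].

**Corollary 3.3.** Consider a plain network with any $h>0$ and $n\ge1$, and suppose that $J_1<\log(2)/n$. Let $\lambda=\max\{1,9L/m_1\}$. Every constant step-size

$$0<\alpha\le\frac1{(L+1)(5+2L/h)\,(\lambda(b+1))^{2L}\,J_1}$$

gives, for all $t\ge1$,

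$$J_t\le\frac{J_1}{1+Q(t-1)},\qquad Q=\frac{\alpha J_1m_1^2}{4\|V^{(1)}_{L+1}\|^2}.$$

The largest admissible step-sizes give $J_t\le\exp(-ct^{1/(2L+1)})$.

The corollary is also quantitatively stronger where the hypotheses of [CLB21] hold. There it allows a step-size at least $256p\|V^{(1)}\|^5$ times theirs, and at a common step-size its $Q$ is at least $1/20$ of theirs. Those hypotheses also imply Assumption 3.1 with $k=L+1$ whenever $L\le60$ or $\|V^{(1)}\|^2\ge eL$. Appendix C.3 checks these claims.

### 3.2 Faster Rates Using Long Steps

In this subsection, the network is plain and Assumption 3.1 holds with $k=L+1$. Theorem 3.2(c) then gives the geometric rate $e^{-ct}$. Admissible steps have length at most one. The next theorem uses steps whose length is proportional to $\|V^{(t)}\|$.

**Theorem 3.4.** Suppose that a plain network satisfies Assumption 3.1 with $k=L+1$. There are $\beta_0,c_1,c_2>0$ such that, for every $\beta\in(0,\beta_0]$, the step-sizes

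$$\alpha_t=\frac{\beta}{J_t\,\|V^{(t)}\|^{L-1}}$$

give, for all $t\ge1$,

$$J_t\le\exp\big(-c_1(1+c_2\beta)^{t-1}\big).$$

For $L=1$ this is the usual normalized step-size $\beta/J_t$. The rule does not use a target loss. When a target is given, one long step at the end suffices.

**Theorem 3.5.** Suppose that a plain network satisfies Assumption 3.1 with $k=L+1$, and run gradient descent as in Theorem 3.2(b) or (c). There are a finite time $T$, with

$$\|V^{(T)}\|\le\|V^{(1)}\|\exp\big(5120(L+1)^3/\gamma_1^4\big),$$

and a number $c_T>0$ such that

$$J\big(V^{(T)}-\alpha\nabla J_T\big)\le\exp(-c_T\alpha^{L+1})\qquad\text{for every }\alpha>0.$$

Thus, for every $\varepsilon>0$, a large enough $\alpha_T$ gives $J_{T+1}\le\varepsilon$, and $T$ does not depend on $\varepsilon$.

The time $T$ can be recognized during training by the test (10) in Appendix D.2.

### 3.3 Lower Bounds

**Proposition 3.6.** Fix $L\ge1$ and $h>0$.

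(a) Let $n,p\ge2$ and $\varepsilon>0$, and consider the plain Huberized ReLU network of width $p$. There are a training set with $\inf J=0$ and a nonempty open set of initial weights with $J_1<(\log2+\varepsilon)/n$, from which all positive step-sizes give $J_t>\log(2)/n$ for every $t$.

(b) For each $k\in[L+1]$, there are a plain Swish network, a training set and initial weights satisfying Assumption 3.1 such that every constant $0<\alpha\le\alpha_{\max}$ gives $J_t=\Theta(1/(t\log^{2-2/k}t))$. For $k=L+1$, this holds for every plain network satisfying the assumption.

## 4 Proof of Theorem 3.2

### 4.1 Technical Tools

We view gradient descent on $J$ as gradient ascent on $m$. We have $|\psi'|=1-e^{-\psi}\le\psi$ and $0<\psi''\le|\psi'|$. The ratio $\vartheta=|\psi'|/\psi$ is increasing, and $\vartheta(0)=1/(2\log2)$. For $u\ge0$,

$$1/\sqrt2\le\vartheta(u)\le1,\qquad (\log2)e^{-u}\le\psi(u)\le e^{-u}.\tag{3}$$

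Differentiating $\psi(m)=nJ$ gives

$$V^{(t+1)}=V^{(t)}+\eta_t\nabla m_t,\qquad \eta_t=\alpha_tJ_t\vartheta(m_t).$$

It also gives $\nabla m=\sum_s\pi_s\nabla q_s$, where $\pi_s=\psi'(q_s)/\psi'(m)>0$. When $m\ge0$,

$$1\le\sum_s\pi_s\le\sqrt2.\tag{4}$$

The lower bound holds because $1-e^{-z}$ is subadditive on $[0,\infty)$. The upper bound follows from (3) and $\sum_s|\psi'(q_s)|\le\psi(m)$.

The next four lemmas are proved in Appendix B. The first is a local ascent lemma.

**Lemma 4.1.** Suppose that $\|V-V^{(1)}\|\le r$ and $m(V)>0$, and let $g=\nabla m(V)$. Then $\|g\|^2\le M(r)$. If $\|\Delta\|\le1$ and $g\cdot\Delta\ge M(r)\|\Delta\|^2$, then

$$\tfrac12\,g\cdot\Delta\le m(V+\Delta)-m(V)\le\tfrac32\,g\cdot\Delta.$$

The second shows that the gradient points outward in each layer of the head. Let $D_j=\kappa\sum_{i=1}^{j-1}\Pi_i$, so that $0\le D_j\le P$.

**Lemma 4.2.** If $m(V)\ge D_j(V)$, then $\nabla_{W_j}m\cdot W_j\ge m-D_j$.

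The third integrates this inequality.

**Lemma 4.3.** If $\gamma(V)>0$, then multiplying any $W_j$ by a factor of at least one does not decrease $\gamma$.

Together these control a gradient step. For $g=\nabla m(V)$, let $g_\theta,g_1,\dots,g_k$ be its blocks, and let $g_j^\perp$ be the part of $g_j$ orthogonal to $W_j$.

**Lemma 4.4.** Suppose that $\|V-V^{(1)}\|\le r$, $\gamma(V)>0$, and $\rho_j\ge\rho_*$ for all $j$. Let $V^+=V+\eta g$, where

$$0<\eta\le\big(M(r)+(4m+k)/\rho_*^2\big)^{-1}.$$

Then, with unmarked quantities evaluated at $V$:

(a) $\eta\|g\|\le\min\{1,\rho_*/\sqrt k\}$, and $\frac12\eta\|g\|^2\le m(V^+)-m\le\frac32\eta\|g\|^2\le\frac32$;

(b) $\rho_j(V^+)\ge\rho_j$ for all $j$;

(c) $\gamma(V^+)\ge\gamma+\dfrac{\eta}{32\Pi_k}\sum_j\|g_j^\perp\|^2$.

### 4.2 The Proof

Write $\omega_t=(m_t/m_1)^{1/k}$. We show by induction that the following hold whenever $\alpha_1,\dots,\alpha_{t-1}$ are admissible:

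- (I1) $m_t\ge m_1$, and $\|W_j^{(t)}\|\ge\|W_j^{(1)}\|$ for all $j$;
- (I2) $\gamma_t\ge\gamma_1$;
- (I3) $\|V^{(t)}-V^{(1)}\|\le3R(\omega_t-1)$.

All three hold at $t=1$. The first two give a lower bound on the gradient, and the third locates the iterate for the envelope.

**Lemma 4.5.** If (I1) and (I2) hold at step $t$, then $\mu_t\ge\mu_1\omega_t^k$ and $\|\nabla m_t\|\ge\Lambda\omega_t^{k-1}$.

*Proof.* We have

$$\frac m\mu=1+\frac{P}{\gamma\Pi_k}=1+\frac\kappa\gamma\sum_{i=1}^{k-1}\frac1{\rho_{i+1}\cdots\rho_k}.$$

By (I1) and (I2), this is no larger at step $t$ than at step 1, which is the first claim. Lemma 4.2 gives $\|\nabla_{W_j}m\|\ge\mu/\rho_j$. The AM-GM inequality then gives

$$\|\nabla m_t\|^2\ge\frac{k\mu_t^2}{\Pi_k(V^{(t)})^{2/k}}=k\gamma_t^{2/k}\mu_t^{2-2/k}\ge k\gamma_1^{2/k}\mu_1^{2-2/k}\omega_t^{2k-2}=\Lambda^2\omega_t^{2k-2}.\qquad∎$$

**Lemma 4.6.** If (I1)–(I3) hold at step $t$ and $\alpha_t$ is admissible, then they hold at step $t+1$.

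*Proof.* We have $\eta_t\le1/\mathcal M(m_t)$, so Lemma 4.4 applies with $r=3R(\omega_t-1)$. It gives (I1) and (I2).

Let $\sigma=\eta_t\|\nabla m_t\|$ be the length of the step. Since $R\ge\sqrt k\rho_*$, Lemma 4.4(a) gives $\sigma\le R/k$. By Lemmas 4.4(a) and 4.5,

$$m_{t+1}\ge m_t+\frac\sigma2\Lambda\omega_t^{k-1}=m_t(1+z),\qquad z=\frac{k\sigma}{2R\omega_t}\le\frac12.$$

For $z\in[0,1/2]$ we have $(1+z)^{1/k}\ge1+\log(1+z)/k\ge1+2z/(3k)$. Hence $\omega_{t+1}\ge\omega_t+\sigma/(3R)$, and the triangle inequality gives (I3). ∎

*Proof of Part (a).* The first inequality is (I3). As a function of $m$, the quantity $1/J=n/\psi(m)$ has the increasing derivative $n\vartheta(m)/\psi(m)$. Therefore

$$\frac1{J_{t+1}}-\frac1{J_t}\ge\frac{\vartheta(m_t)}{J_t}\cdot\frac{\eta_t\|\nabla m_t\|^2}2\ge\frac{\alpha_t\|\nabla m_t\|^2}4.$$

Lemma 4.5 gives the second inequality.

*Proof of Part (b).* The function $\mathcal M$ grows polynomially and $\psi(u)\le e^{-u}$, so $\alpha_{\max}>0$. Admissibility follows from $J_t=\psi(m_t)/n$. Part (a) and $m_t\ge m_1$ give $J_1/J_t\ge1+Q(t-1)$. Since $|(\log\psi)'|\le1$,

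$$m_t-m_1\ge\log(J_1/J_t)\ge\log(1+Q(t-1)).$$

Substituting this into Part (a) and summing proves the bound.

*Proof of Part (c).* Since $d\ge k$, we have $\mathcal M(u)\le Cu^{d/k}$ for $u\ge m_1$. Also $\eta_t\ge1/(\sqrt2\mathcal M(m_t))$. Lemmas 4.4(a) and 4.5 give

$$m_{t+1}-m_t\ge c\,m_t^{-\nu},\qquad \nu=(d+2-2k)/k\ge0.$$

By convexity, $m_{t+1}^{1+\nu}\ge m_t^{1+\nu}+c$. Thus $m_t\ge c't^{k/(d+2-k)}$, and $J_t\le e^{-m_t}$ finishes the proof. ∎

## 5 Discussion

Once the loss is below $\log(2)/n$, a linear output layer and polynomially growing derivatives are enough for interpolation. Near-homogeneity improves the rate, by logarithmic factors for constant step-sizes and by much more for long steps.

Several quantitative questions remain. The constants in Theorem 3.4 come from compactness and are not explicit. The bound in Theorem 3.5 is exponential in a power of $1/\gamma_1$, whereas polynomial step counts are known for linear models. We have not shown that $\alpha_{\max}$ or the exponents in Theorem 3.2(c) for $k\le L$ are optimal. In particular, we do not know whether $J_1<\log(2)/n$ alone permits a geometric rate.

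## Appendix A. Additional Related Work

Loss-normalized step-sizes for linear classification were studied by Nacson et al. [N+19]. Wang, Min and Wu [WMW24] make the norm of a linear classifier grow quickly by rescaling it explicitly. Our iterates use gradient steps only.

Ji and Telgarsky [JT20] work with the smoothed margin $m$ and prove that gradient and weights align under gradient flow on homogeneous networks. Theorem 3.5 uses a finite-time, layerwise form of alignment. Mu and Klabjan [MK26] use polynomial growth of smoothness to obtain small gradients from arbitrary initial weights, which does not by itself give small loss.

The proof of Theorem 3.4 uses the differential inclusion method [BHS05, DDKL20] and the conservative fields of Bolte and Pauwels [BP21]. Josz and Lai [JL24] use finiteness of the set of critical values to prove stability of constant-step methods. Schechtman and Schreuder [SS25] apply conservative fields to the directions of the iterates of homogeneous networks, assuming that the normalized margin stays bounded away from zero.

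## Appendix B. Omitted Proofs from Section 4.1

### B.1 Proof of Lemma 4.1

Take $G,H$ from Definition 2.2. By (4), $\|g\|^2\le2G^2\le M(r)$.

Let $z(\tau)=m(V+\tau\Delta)$ for $\tau\in[0,1]$. This function has a Lipschitz derivative. Differentiating $\psi(z)=\sum_s\psi(q_s)$ twice gives, almost everywhere,

$$z''=\frac{\psi''(z)}{|\psi'(z)|}(z')^2-\sum_s\pi_s\frac{\psi''(q_s)}{|\psi'(q_s)|}(q_s')^2+\sum_s\pi_sq_s''.$$

Where $z\ge0$, the first term and the subtracted sum both lie in $[0,2G^2\|\Delta\|^2]$. The last sum is at most $\sqrt2H\|\Delta\|^2$ in absolute value. Hence $|z''|\le M(r)\|\Delta\|^2\le g\cdot\Delta$.

Up to the first zero of $z$, it follows that

$$|z(\tau)-z(0)-\tau\,g\cdot\Delta|\le\tfrac12\tau^2\,g\cdot\Delta.$$

This gives $z(\tau)\ge z(0)>0$, so there is no zero in $[0,1]$. Take $\tau=1$. ∎

### B.2 Proof of Lemma 4.2

Fix an example. Let $u_k=W_k\Phi$ and $u_i=W_i\phi(u_{i+1})$ for $i<k$, so that $f=u_1$. The row vectors $a_i=\partial f/\partial u_i$ satisfy $a_1=1$ and $a_{i+1}=a_iW_i\,\mathrm{diag}(\phi'(u_{i+1}))$. In particular, $\|a_iW_i\|\le\Pi_i$.

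We have $\nabla_{W_i}f\cdot W_i=a_iu_i$ and $a_1u_1=f$. Moreover,

$$|a_{i+1}u_{i+1}-a_iu_i|=\Big|a_iW_i\big(\mathrm{diag}(\phi'(u_{i+1}))u_{i+1}-\phi(u_{i+1})\big)\Big|\le\kappa\Pi_i.$$

Summing over $i<j$ gives $|\nabla_{W_j}f\cdot W_j-f|\le D_j$. Using $q_s\ge m\ge D_j$ and (4),

$$\nabla_{W_j}m\cdot W_j\ge\sum_s\pi_s(q_s-D_j)\ge m-D_j.\qquad∎$$

### B.3 Proof of Lemma 4.3

Replace $W_j$ by $\tau W_j$, with $\tau\ge1$. Then $D_j$ is unchanged, while $P-D_j$ and $\Pi_k$ are multiplied by $\tau$. Let $z(\tau)=m-D_j$, so that $z(1)>0$.

Lemma 4.2 gives $\tau z'\ge z$ as long as $z\ge0$. Hence $z$ stays positive and $z(\tau)/\tau$ is nondecreasing. In

$$\gamma=\frac{z}{\Pi_k}-\frac{P-D_j}{\Pi_k},$$

the first term is therefore nondecreasing and the second is constant. ∎

### B.4 Proof of Lemma 4.4

Lemma 4.1 gives $\eta\|g\|^2\le1$. So $\eta^2\|g\|^2\le\eta\le\min\{1,\rho_*^2/k\}$, and Part (a) follows from Lemma 4.1 with $\Delta=\eta g$.

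For the other parts, define

$$\xi_j=\frac{\eta\,g_j\cdot W_j}{\rho_j^2},\qquad \Delta_\theta=\eta g_\theta,\qquad \Delta_j=\frac{\eta g_j^\perp}{1+\xi_j},\qquad V'=V+\Delta.\tag{5}$$

Lemma 4.2 and Part (a) give $0\le\xi_j\le1$. The gradient step factors as

$$\theta^+=\theta',\qquad W_j^+=(1+\xi_j)W_j'.\tag{6}$$

Since $\|W_j'\|^2=\rho_j^2+\|\Delta_j\|^2$, Part (b) follows.

Next, $\|\Delta\|\le\eta\|g\|$ and

$$g\cdot\Delta=\eta\|g_\theta\|^2+\sum_j\frac{\eta\|g_j^\perp\|^2}{1+\xi_j}\ge\frac{\|\Delta\|^2}\eta.$$

Lemma 4.1 therefore gives $m(V')\ge m+\|\Delta\|^2/(2\eta)$. Since $\|\Delta\|\le\rho_*$, for every $i$ we have

$$\Pi_i(V')\le\Pi_i\exp\Big(\frac{\|\Delta\|^2}{2\rho_*^2}\Big)\le\Pi_i\Big(1+\frac{\|\Delta\|^2}{\rho_*^2}\Big)\le2\Pi_i.$$

Using $\gamma\Pi_k+P=m$ and $4\eta m\le\rho_*^2$, we obtain

$$\gamma\,\Pi_k(V')+P(V')\le m\Big(1+\frac{\|\Delta\|^2}{\rho_*^2}\Big)\le m+\frac{\|\Delta\|^2}{4\eta}.$$

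Subtract this from the lower bound on $m(V')$ and divide by $\Pi_k(V')$. This gives

$$\gamma(V')\ge\gamma+\frac{\|\Delta\|^2}{8\eta\Pi_k}\ge\gamma+\frac\eta{32\Pi_k}\sum_j\|g_j^\perp\|^2.$$

Finally, (6) and Lemma 4.3 give $\gamma(V^+)\ge\gamma(V')$. ∎

## Appendix C. Omitted Proofs for Plain Networks

### C.1 The Envelope (2)

In the ball of radius $r+1$, all layers have operator norm at most $B=b+1+r\ge1$. Move along a unit direction $U$, and put $\sigma_\ell=\sum_{i\le\ell}\|U_i\|\le\sqrt{L+1}$. Fix an input $x_0$, and let $u_\ell=V_\ell x_{\ell-1}$ and $x_\ell=\phi(u_\ell)$. Induction gives

$$\|x_\ell\|\le B^\ell,\qquad \|x_\ell'\|\le\|u_\ell'\|\le\sigma_\ell B^{\ell-1}.$$

These derivatives are Lipschitz along the segment. Almost everywhere, $\|x_\ell''\|\le\|u_\ell''\|+\|u_\ell'\|^2/h$, and so

$$\|u_{\ell+1}''\|\le2\|U_{\ell+1}\|\sigma_\ell B^{\ell-1}+B\|u_\ell''\|+\sigma_\ell^2B^{2\ell-1}/h.$$

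Starting from $u_1''=0$, induction gives $\|u_{\ell+1}''\|\le\sigma_{\ell+1}^2(1+\ell/h)B^{2\ell-1}$. Since $f=u_{L+1}$, we may take $G^2=(L+1)B^{2L}$ and $H=(L+1)(1+L/h)B^{2L}$. ∎

### C.2 Proof of Corollary 3.3

Take $k=1$. Then $R=\rho_*=\|V_{L+1}^{(1)}\|\le b$, $\Lambda=m_1/\rho_*$, and $m_1\le\rho_*b^L$. For $v\ge0$, (2) gives

$$\mathcal M(m_1+v)\le(b+1)^{2L}\left[2(L+1)(2+L/h)\Big(1+\frac{3v}{m_1}\Big)^{2L}+\frac{4m_1+4v+1}{m_1^2}\right].$$

Since $1/m_1\le\lambda/(9L)$ and $\lambda\ge1$,

$$\Big(1+\frac{3v}{m_1}\Big)^{2L}\le\lambda^{2L}e^{2v/3},\qquad \frac{4m_1+4v+1}{m_1^2}\le\lambda^2\,\frac{37+4v}{81}\le\lambda^{2L}e^{2v/3}.$$

By (3), $\psi(m_1+v)/n\le J_1e^{-v/\sqrt2}\le J_1e^{-2v/3}$. Multiplying these bounds gives

$$1/\alpha_{\max}\le(L+1)(5+2L/h)(\lambda(b+1))^{2L}J_1.$$

Now apply Theorem 3.2(b) and (c) with $d=2L$. ∎

### C.3 Comparison with [CLB21]

Assume (1) and $n\ge3$. Write $\chi=\log(1/J_1)\ge26L$ and $v=\|V^{(1)}\|$. By (3),

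$$m_1\ge\chi-\log n+\log\log2\ge0.94\chi,$$

so $\lambda=1$. By AM-GM, a product of $i$ distinct layer norms is at most $(v^2/i)^{i/2}\le e^{v^2/(2e)}$. The product of all $L+1$ norms is at least $m_1\ge24$. Hence $v^2>L+1$ and $v\ge3$, and in particular $(b+1)^2\le v^3$.

Corollary 3.3 thus allows the step-size $h/((L+1)(2L+5)v^{3L}J_1)$. The step-size in [CLB21] is at most $h/(1024(L+1)^2p\,v^{3L+5}J_1)$. The ratio is at least $256pv^5$.

Their rate constant is at most $4L^2\chi^{2/L}\alpha J_1/v^2\le4\chi^2\alpha J_1/v^2$. Ours is at least $0.22\chi^2\alpha J_1/v^2$.

Finally, take $k=L+1$. The bound on $h$ in (1) gives

$$P_1<\frac{K\chi}{48L^2},\qquad K=\frac{\max_{i\in[L]}(v^2/i)^{i/2}}{(v^2/L)^{L/2}}.$$

If $v^2\ge eL$, then $K=1$. If $L<v^2<eL$, then $K\le e^{v^2/(2e)}(v^2/L)^{-L/2}\le e^{L/(2e)}$, which is at most $45L^2$ for $L\le60$. In both cases $P_1<0.94\chi\le m_1$.

## Appendix D. Omitted Proofs from Section 3.2

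Throughout this appendix, $k=L+1\ge2$.

### D.1 Proof of Theorem 3.4

The update can be written as

$$V^+=V+\beta\|V\|X(V),\qquad X(V)=-\frac{\nabla J(V)}{J(V)\|V\|^L}=\sum_sw_s\frac{\nabla q_s(V)}{\|V\|^L},\tag{7}$$

where $w_s=|\psi'(q_s)|/\sum_{s'}\psi(q_{s'})$. These weights sum to at most one, and $\|\nabla q_s\|\le\sqrt k\|V\|^L$. Hence $\|X\|\le\sqrt k$.

**The limiting network.** For $z\ne0$, the derivative of $\phi(z)/z$ is at most $h/(2z^2)$ in absolute value. So $\phi(z)/z$ has limits $a_\pm\in[-1,1]$ as $z\to\pm\infty$. Let $\bar\phi(z)=a_+z$ for $z\ge0$ and $\bar\phi(z)=a_-z$ for $z<0$. Integrating, and using Definition 2.1 again, gives

$$|\phi(z)-\bar\phi(z)|\le h/2,\qquad |\phi'(z)-\bar\phi'(z)|\le h/|z|\quad(z\ne0).\tag{8}$$

Define $\bar q_s$ by using $\bar\phi$ in place of $\phi$, and let $F=\min_s\bar q_s$. These functions are locally Lipschitz and positively $k$-homogeneous. Each hidden layer adds at most $\kappa$ to the distance between the activations of the two networks. Propagating these errors gives

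$$|q_s-\bar q_s|\le P.\tag{9}$$

Likewise, for $\|V\|\ge1$, the preactivations and activations of the two networks in layer $\ell$ differ by $O(\|V\|^{\ell-1})$.

Apply the backpropagation formula to $\bar q_s$, allowing any slope in $[-1,1]$ at each unit whose preactivation is zero. Let $\mathcal D(V)$ be the convex hull of the resulting vectors, over all $s$ with $\bar q_s(V)=F(V)$. This set is compact and convex. The computation in Appendix B.2, with $\kappa=0$, shows that $v\cdot V=kF(V)$ for all $v\in\mathcal D(V)$.

For a unit vector $U$ and $v\in\mathcal D(U)$, let $v^\perp$ be the part of $v$ orthogonal to $U$. Call $U$ *critical* if some such $v^\perp$ is zero, and call $F(U)$ a *critical value*. The next lemma is an instance of the theory in [BP21]. We include its short proof.

**Lemma D.1.** Let $z$ be a Lipschitz curve on the unit sphere. For almost every $\tau$, we have $(F\circ z)'(\tau)=v^\perp\cdot z'(\tau)$ for all $v\in\mathcal D(z(\tau))$. Moreover, there are only finitely many critical values.

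*Proof.* A Lipschitz function of one variable has derivative zero almost everywhere on its zero set. Applied to the preactivations, this shows that, for almost every $\tau$, backpropagation computes $(\bar q_s\circ z)'$ whichever slopes are used at zero. Applied to $\bar q_s-F$, it shows that $(\bar q_s\circ z)'=(F\circ z)'$ for almost every $\tau$ at which $s$ attains the minimum. Taking convex combinations and using $z'\perp z$ proves the first claim.

By the theorems of Carathéodory and Tarski–Seidenberg, the set of critical points is semialgebraic. Every semialgebraic set is a finite union of connected smooth submanifolds [BCR98, Chapter 2]. By the first claim, $F$ is constant along every $C^1$ curve of critical points. So it is constant on each of these submanifolds. ∎

Far from the origin, the update direction is close to $\mathcal D$.

**Lemma D.2.** Let $Y_i$ be parameter vectors with $\|Y_i\|\to\infty$ and $Y_i/\|Y_i\|\to U$, where $F(U)>0$. Then every limit point of $X(Y_i)$ lies in $\mathcal D(U)$.

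*Proof.* By (9), $q_s(Y_i)/\|Y_i\|^k\to\bar q_s(U)>0$. Hence $\sum_sw_s\to1$, and $w_s\to0$ whenever $\bar q_s(U)>F(U)$.

The preactivations and activations in layer $\ell$, divided by $\|Y_i\|^\ell$, converge to those of the limiting network at $U$. At a unit whose limiting preactivation is nonzero, (8) shows that $\phi'$ converges to the corresponding slope $a_\pm$. At the other units, $\phi'$ converges along a subsequence to a number in $[-1,1]$.

The gradient of $q_s$ in layer $\ell$ is a product of these slopes, $L+1-\ell$ weight matrices, and the activation of layer $\ell-1$. So every limit point of $\nabla q_s(Y_i)/\|Y_i\|^L$ is a backpropagation vector for $\bar q_s$ at $U$. The claim follows from (7). ∎

We now show that a value that is not critical is a barrier. Write $\Gamma(V)=F(V/\|V\|)$.

**Lemma D.3.** Suppose that $c>0$ is not a critical value. There are $R_0,\beta_1>0$ with the following property. If $\beta\le\beta_1$ and (7) is started at a point with $\|V\|\ge R_0$ and $\Gamma(V)\ge2c$, then every iterate satisfies

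$$\Gamma(V)>c,\qquad \|V^+\|\ge(1+c\beta)\|V\|,\qquad \min_sq_s(V)\ge\tfrac c2\|V\|^k.$$

*Proof.* There is an $R_1$ such that $\|V\|\ge R_1$ and $\Gamma(V)\ge c$ imply $X(V)\cdot V/\|V\|\ge c$. Otherwise, compactness of the sphere and Lemma D.2 would give a unit vector $U$ and $v\in\mathcal D(U)$ with $kc\le kF(U)=v\cdot U\le c$. By (9), after increasing $R_1$, the same conditions imply $\min_sq_s\ge\frac c2\|V\|^k$. So for $R_0\ge R_1$, the last two conclusions hold for as long as the first does.

Suppose that no choice of $R_0,\beta_1$ gives the first conclusion. Then there is a sequence of runs, with $\beta_i\to0$ and initial norms tending to infinity, each of which starts at $\Gamma\ge2c$ and reaches $\Gamma\le c$. Stop each run when this first happens. Norms increase until then, so the smallest norm in the $i$th run tends to infinity.

The directions $U=V/\|V\|$ satisfy

$$U^+=U+\beta_i\big(X-(X\cdot U)U\big)+O(\beta_i^2),$$

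uniformly over the runs. Interpolate them linearly, giving each step duration $\beta_i$. The resulting curves are uniformly Lipschitz. Since $F$ is Lipschitz on the unit ball and falls by at least $c$, their durations are at least some fixed $\tau_0>0$.

Let $z_i:[0,\tau_0]\to\mathbb R^{\dim V}$ be the final portion of the $i$th curve. By Arzelà–Ascoli, a subsequence converges uniformly to a Lipschitz curve $z$ on the sphere. The stopping rule gives

$$F(z(\tau))\ge c\quad\text{for all }\tau,\qquad F(z(\tau_0))=c.$$

Fix $\tau\in(0,\tau_0)$ at which $z$ is differentiable, and let $K=\{v^\perp:v\in\mathcal D(z(\tau))\}$. By Lemma D.2, for each $\epsilon>0$, all small $\delta>0$ and all large $i$, the slopes of $z_i$ on $[\tau,\tau+\delta]$ lie within $\epsilon$ of $K$. Since $K$ is convex, so does the difference quotient of $z_i$ over this interval. Let $i\to\infty$, then $\delta\to0$, then $\epsilon\to0$. This gives $z'(\tau)\in K$.

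Lemma D.1 now gives $(F\circ z)'=\|z'\|^2$ almost everywhere. Thus $F\circ z$ is nondecreasing, is at least $c$, and ends at $c$. It is therefore constant, and $z'=0$ almost everywhere. So $z(\tau)$ is critical for almost every $\tau$, and $c$ is a critical value. This is a contradiction. ∎

**Completing the proof.** Put $B_0=\max\{\|V^{(1)}\|,3R\}$ and $\Gamma_0=\mu_1/B_0^k$. Suppose that the first $t-1$ steps are admissible. Then (I3) gives $\|V^{(t)}\|\le B_0\omega_t$, so Lemma 4.5 gives $\mu_t\ge\Gamma_0\|V^{(t)}\|^k$. By (9),

$$\Gamma(V^{(t)})\ge\Gamma_0,\qquad \min_sq_s(V^{(t)})\ge\Gamma_0\|V^{(t)}\|^k.$$

Also $X=\vartheta(m)\nabla m/\|V\|^L$. Summing Lemma 4.2 over the layers gives $X\cdot V/\|V\|\ge k\Gamma_0/\sqrt2\ge\Gamma_0$ at $V^{(t)}$. Hence $\|V^{(t+1)}\|\ge(1+\Gamma_0\beta)\|V^{(t)}\|$.

By Lemma D.1, we can choose $c\in(0,\Gamma_0/2)$ that is not a critical value. Take $R_0>\|V^{(1)}\|$ and $\beta_1$ from Lemma D.3, and set

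$$\beta_0=\min\left\{\beta_1,\ \frac{\|V^{(1)}\|^{L-1}}{\mathcal M(R_0^k)}\right\}.$$

Let $\beta\le\beta_0$. While $\|V^{(1)}\|\le\|V^{(t)}\|<R_0$, we have $m_t\le R_0^k$, so the step is admissible. By induction, the preceding estimates hold until the norm first reaches $R_0$. At that time $\Gamma\ge2c$, and Lemma D.3 applies from then on. Thus, for all $t$,

$$\|V^{(t)}\|\ge(1+c\beta)^{t-1}\|V^{(1)}\|,\qquad J_t\le\exp\big(-\tfrac c2\|V^{(t)}\|^k\big).$$

The theorem follows with $c_1=\frac c2\|V^{(1)}\|^k$ and $c_2=c$. ∎

### D.2 Proof of Theorem 3.5

Along the trajectory, $P<m\le q_s\le\Pi_k$, so $\gamma_1\le\gamma_t\le1$. Let $\delta=\gamma_1/(8k)$. Call an iterate *aligned* if

$$\|g_j^\perp\|\le\delta\,\frac{g_j\cdot W_j}{\rho_j}\qquad\text{for all }j\in[k].\tag{10}$$

We show that an aligned iterate occurs, and that a step of any length can be taken from it.

*Step 1.* Suppose that an iterate $V$ is not aligned. By Lemma 4.2, some $j$ has $\|g_j^\perp\|\ge\delta\mu/\rho_j\ge\delta\gamma_1\Pi_k/\|V\|$. Lemma 4.4(c) gives

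$$\gamma(V^+)-\gamma(V)\ge\frac{\delta^2\gamma_1^2\,\eta\,\Pi_k}{32\|V\|^2}.$$

For every $i$, (4) gives $\|g_i\|\le\sqrt2\,\Pi_k/\rho_i$, and Lemma 4.4(a) gives $\eta\|g_i\|\le\rho_i$. Therefore

$$\|V^+\|^2-\|V\|^2\le3\eta\sum_i\rho_i\|g_i\|\le5k\eta\Pi_k.$$

Combining these bounds with $\log(1+z)\le z$ yields

$$\gamma(V^+)-\gamma(V)\ge\frac{\delta^2\gamma_1^2}{80k}\log\frac{\|V^+\|}{\|V\|}=\frac{\gamma_1^4}{5120k^3}\log\frac{\|V^+\|}{\|V\|}.$$

The total increase of $\gamma$ is at most one. So if no iterate before time $t$ is aligned, then $\|V^{(t)}\|\le\|V^{(1)}\|\exp(5120k^3/\gamma_1^4)$. By Theorem 3.2, $J_t\to0$, which forces $\|V^{(t)}\|\to\infty$. Hence there is a first aligned time $T$, and it satisfies the stated bound.

*Step 2.* Let $V=V^{(T)}$, let $\alpha>0$ be arbitrary, and put $\eta=\alpha J_T\vartheta(m_T)$. The factorization (5)–(6) holds for every $\eta>0$, and $\xi_j\ge\eta\mu/\rho_j^2>0$. By (10),

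$$\|\Delta_j\|\le\delta\rho_j\frac{\xi_j}{1+\xi_j}\le\delta\rho_j.$$

Let $\zeta=(1+\delta)^k-1\le2k\delta=\gamma_1/4$. Replacing the layers one at a time gives $|q_s(V')-q_s(V)|\le\zeta\Pi_k$. Also $P(V')\le(1+\zeta)P\le P+\zeta\Pi_k$. For every $s$, it follows that

$$q_s(V')-P(V')\ge\mu-2\zeta\Pi_k\ge\tfrac12\gamma_1\Pi_k.$$

Apply Lemma 4.3 to the training set consisting of example $s$ alone, for which $m=q_s$. By (6),

$$q_s(V^+)\ge\tfrac12\gamma_1\Pi_k\prod_{j=1}^k(1+\xi_j)\ge\frac{\gamma_1(\eta\mu)^k}{2\Pi_k}.$$

The right-hand side is a positive multiple of $\alpha^{L+1}$. Since $J\le\exp(-\min_sq_s)$, the proof is complete. ∎

## Appendix E. Proof of Proposition 3.6

*Part (a).* Take $x_1=-e_1$ and $x_2=\dots=x_n=e_1$, with all labels equal to $1$. Two first-layer units with weights $\pm we_1$, followed by layers whose entries all equal $w$, give $J\to0$ as $w\to\infty$.

Now start with every entry of every weight matrix positive. On $x_1$, all first-layer preactivations are negative, so both the output and its gradient vanish. On $e_1$, the gradient of the output has nonnegative entries. Thus no weight ever decreases, $f_{V^{(t)}}(x_1)=0$ for all $t$, and $J_t>\log(2)/n$. If all initial entries exceed a large enough constant, then $J_1<(\log2+\varepsilon)/n$.

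*Part (b).* We first prove the lower bound for any trajectory on which $\nabla_\theta m$ vanishes. This includes every trajectory with $k=L+1$.

On such a trajectory $\Phi$ is fixed, so $\|\nabla_{W_j}m\|\le C\prod_{i\ne j}\rho_i$. By (I3), $\rho_i\le Cm_t^{1/k}$. With $a=2-2/k$, Lemma 4.4(a) gives

$$0\le m_{t+1}-m_t\le\min\{3/2,\ C\alpha e^{-m_t}m_t^a\}.$$

Let $E_t=e^{m_t}/m_t^a$. Since $e^z\le1+3z$ on $[0,3/2]$, we get $E_{t+1}\le E_t+3C\alpha$. Hence $E_t=O(t)$. This implies $m_t=O(\log t)$, and then $e^{m_t}=O(t\log^at)$. By (3), $J_t=\Omega(1/(t\log^at))$. Theorem 3.2(b) gives the matching upper bound.

It remains to construct such a trajectory for each $k$. Use the scaled Swish, width one, and $x_s=y_s=1$ for all $s$. For $k=L+1$, set every weight to $w$.

For $k\le L$, let $j=L+1-k$. Swish has a minimizer $z_0<0$, where $\phi(z_0)<0$ and $\phi'(z_0)=0$. Set $V_1=\dots=V_{j-1}=1$, and choose $V_j$ so that the preactivation in layer $j$ is $z_0$. Set $V_{j+1}=-w$ and all later weights to $w$. The derivatives with respect to $\theta=(V_1,\dots,V_j)$ contain the factor $\phi'(z_0)$. They therefore vanish at every step.

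In both cases, $\phi(z)\ge z/2.2$ for $z\ge0$ shows that the initial output is at least $cw^k$. For large $w$, (3) gives $m_1\ge cw^k-\log(n/\log2)$, while $P_1=O(w^{k-1})$. So Assumption 3.1 holds. ∎
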